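Claude

*Autonomous unpublished manuscript*

UDC 517.518

# On the slope of the convex components of a polyhedral function of two variables

A polyhedral function on a bounded convex plane domain is a difference of two convex functions. We prove that their Lipschitz constants can be bounded, up to a factor depending on the domain, by the geometric mean of two quantities: the constant in Prudnikov's test along star-shaped curves and Aleksandrov's sum of dihedral angles. The bound is sharp in order. For the regular $m\times m$ triangulation of a square we also find by how much the tests along curves can underestimate these Lipschitz constants. The worst factor is $m^{2/3+o(1)}$ for straight lines and for convex curves, and $m^{1/2+o(1)}$ for star-shaped curves.

**Keywords:** difference of convex functions, polyhedral function, dihedral angle, variation of the derivative, turn of a curve.

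## 1. Introduction

A. D. Aleksandrov [1] asked which functions are differences of convex functions (DC functions). A Lipschitz function on an interval is a difference of Lipschitz convex functions exactly when its derivative has bounded variation. In the plane one may try to apply this criterion along curves.

Three classes of curves have been proposed. Aleksandrov asked about straight lines, which do not suffice [2, 3]. Prudnikov [4] proposed convex curves, and Veselý and Zajíček [5] showed that these do not suffice either. In the corrected paper [6], Prudnikov uses naturally parametrized boundaries $r$ of star-shaped domains and the inequality
$$
\operatorname{Var}(f\circ r)'\le c_1+c_2\operatorname{Var}r'. \tag{1}
$$

The argument in [6] replaces $f$ by a polyhedral function on a uniform triangulation and decomposes the latter by summing its convex dihedral angles. It requires a bound for the slopes of the convex components in terms of $c_1$ and $c_2$. We ask what bound of this kind is actually true. The counterexamples just cited do not answer this, and recent work on decompositions of polyhedral functions [7] concerns the number of faces of the components.

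Let $D\subset\mathbb R^2$ be bounded, open and convex. For a Lipschitz function $f$ on $D$ put
$$
N(f)=\inf\{\operatorname{Lip}f_1+\operatorname{Lip}f_2:\ f=f_1-f_2,\ \ f_1,f_2\text{ convex on }D\}.
$$
A *curve* is a Lipschitz map $r$ of a compact interval whose derivative has bounded variation. We write
$$
\|r\|=\operatorname{ess\,sup}|r'|+\operatorname{Var}r',\qquad V(f,r)=\operatorname{Var}(f\circ r)'.
$$
The variation of a derivative means the total mass of the distributional second derivative on the open interval. It is lower semicontinuous under uniform convergence of the functions.

**Definition 1.** *For a class of naturally parametrized curves in $D$, the test constant of $f$ is*
$$
\operatorname{Lip}f+\sup_r\frac{V(f,r)}{1+\operatorname{Var}r'} .
$$
*We denote it by $T_{\rm line}(f)$ for segments, by $T_{\rm conv}(f)$ for closed convex curves, and by $T_{\rm star}(f)$ for closed curves bounding domains that are star-shaped with respect to an interior point.*

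Every segment is a side of a triangle, so $T_{\rm line}\le(1+2\pi)T_{\rm conv}\le(1+2\pi)T_{\rm star}$.

**Definition 2.** *A continuous function $f$ is polyhedral if finitely many segments divide $D$ into faces on which $f$ is affine. The edges $e$ are the open segments separating two faces. Let $a_e$ be the length of the jump of $\nabla f$ across $e$, and put*
$$
A(f)=\operatorname{Lip}f+\sum_e a_e .
$$

Let $\ell_e$ be the signed distance to the line containing $e$. Aleksandrov's method takes for $f_1$ the sum of the dihedral angles $\frac12a_e|\ell_e|$ over the convex edges. It gives $N(f)\le A(f)$. The first theorem locates $N$ between $T_{\rm star}$ and $A$. Throughout, $c$ and $C$ are positive constants depending only on $D$.

**Theorem 1.** *Every polyhedral function $f$ on $D$ satisfies*
$$
\tfrac13T_{\rm star}(f)\le N(f)\le C\sqrt{T_{\rm star}(f)\,A(f)} . \tag{2}
$$
*For all $0<t\le a$ there is a polyhedral $f$ with $T_{\rm star}(f)\le t$, $A(f)\le a$ and $N(f)\ge c\sqrt{ta}$.*

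Now let $D$ be the unit square. Divide it into $m^2$ equal squares, and cut each by its diagonal parallel to $(1,1)$. Let $\Gamma_{\rm line}(m)$ be the supremum of $N(f)/T_{\rm line}(f)$ over all nonconstant continuous $f$ that are affine on each triangle. Define $\Gamma_{\rm conv}(m)$ and $\Gamma_{\rm star}(m)$ in the same way.

**Theorem 2.** *As $m\to\infty$,*
$$
m^{2/3-o(1)}\le\Gamma_{\rm line}(m),\ \Gamma_{\rm conv}(m)\le Cm^{2/3},
\qquad
m^{1/2-o(1)}\le\Gamma_{\rm star}(m)\le Cm^{1/2}.
$$

Thus convex curves give the same exponent as lines, while star-shaped curves give a smaller one. Admitting all curves in (1) does not lower it further (Example 2).

**Remark 1.** In [6], inequality (1) is also imposed on systems of subarcs, with a single constant $c_1$ for the whole system. We use it only for whole curves. The version for systems fails even for $f(z)=|z|^2$, since a star-shaped polygon can have arbitrarily many long sides.

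The upper estimates come from two operations.

*The first operation* constructs $f_1$ as the largest function under a paraboloid that bends at least as much as $f$. This function need not be polyhedral. Extremal convex components go back to Hartman [8] and Zalgaller [9]. We estimate ours through the area of its gradient image, as in Aleksandrov's maximum principle.

*The second operation* rounds one partial derivative of a convex function to multiples of $\delta$. This produces about $1/\delta$ curves, each of turn $O(1/\delta)$, to which the test is applied. The curves are those used by Zajíček [10] to cover the singular set of a convex function.

Examples 2 and 3 adapt the iterated point configurations of Szekeres [11] and of Erdős and Szekeres [12].

## 2. Proof of the upper estimates

Translations and the rescaling $f\mapsto sf(\cdot/s)$ preserve all the quantities above. So we assume that $D$ lies in the unit disc $B_1$, where $B_R=\{|z|\le R\}$. Put $Q=[-2,2]^2$.

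Fix a nonconstant polyhedral $f$. Let $\tau_e$ and $\nu_e$ be a unit tangent and a unit normal of the edge $e$, and parametrize edges naturally. Put
$$
S=\sum_ea_e,\qquad \mathcal B(u)=\sum_ea_eV(u,e).
$$
The functional $\mathcal B$ is subadditive and lower semicontinuous. Let $\mathcal U$ be the set of smooth convex functions on the plane with $|\nabla u|\le1$ on $B_3$.

**DESCRIPTION OF THE CONSTRUCTION**

1. Take an even nonnegative smooth mollifier $\eta$ supported in $B_\varepsilon$, $\varepsilon<1/2$. Form the matrix field
$$
M=\eta*\sum_ea_e\,\nu_e\otimes\nu_e\,\mathcal H^1|_e .
$$
It is smooth, positive semidefinite and supported in $B_{3/2}$.

2. Call a continuous function $w$ on the plane *admissible* if $D^2w\ge M$ in distributions. For a parameter $b>0$, let $g$ be the supremum of all admissible $w\le b|z|^2$. The component $f_1$ will be a limit of the functions $g$ as $\varepsilon\to0$.

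By mollification, $w$ is admissible exactly when, on every line $z+t\xi$, it becomes convex after subtracting a second primitive of $\xi^TM(z+t\xi)\xi$. Hence admissibility is a local property, it implies convexity, and it is preserved by finite-valued suprema.

**Lemma 1.** *If $b>0$ and $\mathcal B(u)\le b$ for all $u\in\mathcal U$, then $N(f)\le\operatorname{Lip}f+120b$.*

**Proof.** The function
$$
w_0=\eta*\sum_e\tfrac12a_e|\ell_e|+\tfrac b2|z|^2-\text{const}
$$
satisfies $D^2w_0\ge M+bI$. It lies below $b|z|^2$ if the constant is large. So $g$ is well defined and admissible, and it grows quadratically.

*Regularity.* Put $g_\zeta=\frac12(g(\cdot+\zeta)+g(\cdot-\zeta))$. Then $D^2g_\zeta\ge M-C_1|\zeta|^2I$, where $C_1$ depends on $M$. If $\theta=C_1|\zeta|^2/b\le1/2$, the function $(1-\theta)g_\zeta+\theta w_0-b|\zeta|^2$ is admissible and lies below $b|z|^2$. It is therefore at most $g$, which gives
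$$
0\le g_\zeta-g\le2\theta(g-w_0)+2b|\zeta|^2 .
$$
The right side is $O(|\zeta|^2)$ locally uniformly. Hence $\nabla g$ is locally Lipschitz.

*The equation.* Let $\Omega=\{z:g(z)<b|z|^2\}$. Suppose $g$ is twice differentiable at $z_0\in\Omega$, with Hessian $H$. Then $H-M(z_0)\ge0$, and we claim that this matrix is singular.

Otherwise $H\ge M(z_0)+3\sigma I$ for some $\sigma>0$. Let $q$ be the quadratic polynomial that has the same value and gradient as $g$ at $z_0$ and has Hessian $M(z_0)+\sigma I$. On a disc of small radius $s$ about $z_0$ we have $D^2q\ge M$ and $q+\sigma s^2/4\le b|z|^2$. On its boundary, $q\le g-\sigma s^2/2$. Replacing $g$ in the disc by $\max(g,q+\sigma s^2/4)$ contradicts the maximality of $g$.

For $2\times2$ matrices, $\det(H-M)=\det H-\operatorname{cof}H:M+\det M$. Thus $\det D^2g\le\operatorname{cof}D^2g:M$ almost everywhere in $\Omega$. Since $\operatorname{cof}H:(\nu_e\otimes\nu_e)=\tau_e^TH\tau_e\ge0$, we obtain
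$$
\int_\Omega\det D^2g\le\int_{\mathbb R^2}\operatorname{cof}D^2g:M=\mathcal B(g*\eta)\le bL,
\qquad L=\max_{B_4}|\nabla g|. \tag{3}
$$

*The slope.* Put $\mu=-g(0)\ge0$. If $|p|^2<4b\mu$, then at a minimum point $z$ of $g(z)-p\cdot z$ we have $\nabla g(z)=p$ and
$$
g(z)-p\cdot z\le-\mu<-\frac{|p|^2}{4b}\le b|z|^2-p\cdot z .
$$
So $p\in\nabla g(\Omega)$. The area formula and (3) give $4\pi\mu\le L$.

On $B_5$ we have $g\le25b$ and $g(z)\ge2g(0)-g(-z)\ge-2\mu-25b$. Convexity gives $L\le2\mu+50b$. Hence $\mu\le5b$ and $L\le60b$.

Finally, $D^2(f*\eta)\le M$ on $\{z\in D:\operatorname{dist}(z,\partial D)>\varepsilon\}$, so $g-f*\eta$ is convex there. Along a sequence $\varepsilon\to0$, the functions $g$ converge uniformly on $B_4$ to a convex $60b$-Lipschitz function $f_1$. The function $f_2=f_1-f$ is convex on $D$. $\Box$

The next lemma is the known necessity of (1); compare [3, 6].

**Lemma 2.** *For every Lipschitz function $F$ on $D$ and every curve $r$ in $D$, we have $V(F,r)\le2N(F)\|r\|$.*

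**Proof.** It suffices to prove $V(u,r)\le2L\|r\|$ for a convex $L$-Lipschitz function $u$. Piecewise affine interpolation does not increase $\|r\|$, so by lower semicontinuity we may take $r$ piecewise affine. Then $u\circ r$ is convex on each piece. At a corner its derivative decreases by at most $L|\Delta r'|$. Thus the negative part of $(u\circ r)''$ has mass at most $L\operatorname{Var}r'$, while the integral of $(u\circ r)''$ is at most $2L\sup|r'|$. $\Box$

A piecewise affine curve $r$ in the plane is in *general position* if it avoids the endpoints of the edges, and its own corners and ends avoid the edges. Almost every translate of a given piecewise affine curve has this property. For such $r$ put
$$
X(r)=\sum_ea_e\sum_{t:\,r(t)\in e}|\nu_e\cdot r'(t)| .
$$
Each term is the size of a jump of $(f\circ r)'$. In particular,
$$
X(r)\le T_{\rm line}(f)\,|r'|\quad\text{if $r$ is affine.} \tag{4}
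$$
In Lemmas 3–5 we write $T=T_{\rm star}(f)$.

**Lemma 3.** *Every piecewise affine curve in general position satisfies $X(r)\le CT\|r\|$.*

**Proof.** First consider a polygonal line in $D$ with unit side directions $\xi_i$. Let $V_i$ be the variation of the derivative of $f$ inside its $i$-th side, parametrized naturally. We claim that
$$
\sum_iV_i\le CT\Big(1+\sum_i|\xi_{i+1}-\xi_i|\Big). \tag{5}
$$

Let $D$ have diameter $d$ and contain a disc of radius $\rho$, and put $\theta=\rho/(8d)$. Cut the line at vertices into at most $1+\theta^{-1}\sum|\xi_{i+1}-\xi_i|$ arcs, on each of which the direction has variation at most $\theta$.

Let one such arc start at $z_0$ in the direction $\xi$. Its length is at most $2d$, so it stays within $2\theta d=\rho/4$ of the line $z_0+\mathbb R\xi$. Choose $O\in D$ at distance at least $\rho/2$ from this line. For $z$ on the $i$-th side of the arc,
$$
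|\det(z-O,\xi_i)-\det(z_0-O,\xi)|\le3\theta d<\rho/2 .
$$
So the polar angle about $O$ is strictly monotone along the arc, and it changes by less than $\pi$. Joining both ends to $O$ gives a polygon in $D$ that is star-shaped with respect to its interior points near $O$. Its direction has variation at most $\theta+6$. The arc therefore contributes at most $8T$ to $\sum V_i$, and (5) follows.

Now let the sides be traversed with speeds $s_i$, giving a curve $\tilde r$. For $\lambda>0$, the sides with $s_i>\lambda$ form some number $n(\lambda)$ of maximal chains. Apply (5) to each chain and integrate in $\lambda$. Since
$$
\int_0^\infty n(\lambda)\,d\lambda\le\|\tilde r\|,\qquad
\min(s_i,s_{i+1})|\xi_{i+1}-\xi_i|\le|s_{i+1}\xi_{i+1}-s_i\xi_i|,
$$
we get $\sum s_iV_i\le CT\|\tilde r\|$.

For the given curve $r$, which may leave $D$, keep a short piece lying in $D$ around each crossing of an edge. Interpolate affinely between consecutive pieces and discard the rest. The resulting curve $\tilde r$ lies in $D$ and satisfies $\|\tilde r\|\le\|r\|$ and $X(r)\le\sum s_iV_i$. $\Box$

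**Lemma 4.** *Let $\delta>0$, and let $\varphi$ be a Lipschitz function on $[-2,2]$ with $\operatorname{Var}\varphi'<\infty$. Then*
$$
\mathcal B(\varphi(x))\le T\operatorname{Var}\varphi'\cdot C,\qquad
\mathcal B\big((\delta y-\varphi(x))_+\big)\le CT\big(\delta+\sup|\varphi'|+\operatorname{Var}\varphi'\big).
$$

**Proof.** By interpolation, a small translation and lower semicontinuity, we may assume that $\varphi$ is piecewise affine, and that both the graph $r(x)=(x,\varphi(x)/\delta)$ and the vertical segments $\gamma_i=\{x_i\}\times[-2,2]$ at its break points $x_i$ are in general position. Then
$$
\mathcal B(\varphi(x))=\sum_i|\Delta\varphi'(x_i)|\,X(\gamma_i),
$$
and Lemma 3 gives the first estimate.

On an edge $e$, the function $w=\delta y-\varphi(x)$ is piecewise affine with simple zeros. At each zero, $|w'|=\delta|\nu_e\cdot r'|$. Also $V(w_+,e)\le V(w,e)+\sum_{w=0}|w'|$. Hence $\mathcal B(w_+)\le\mathcal B(\varphi(x))+\delta X(r)$, and Lemma 3 gives the second estimate. $\Box$

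**Lemma 5.** *If $u\in\mathcal U$ and $0<\delta\le1$, then $\mathcal B(u)\le5\delta S+CT/\delta$.*

**Proof.** For $|x|\le2$ put
$$
K(x,t)=\min_{|y|\le2}\big(u(x,y)-ty\big),\qquad k_j(x)=K(x,j\delta),\qquad |j|\le J=\lfloor1/\delta\rfloor. \tag{6}
$$
The function $K$ is convex and $1$-Lipschitz in $x$, and concave in $t$. Define on $Q$ the convex function
$$
u_2(x,y)=\max_{|j|\le J}\big(k_j(x)+j\delta y\big).
$$
The sequence under the maximum is concave in $j$. Therefore
$$
u_2=k_{-J}(x)-J\delta y+\sum_{j=-J}^{J-1}\big(\delta y-k_j(x)+k_{j+1}(x)\big)_+ .
$$
Since $\operatorname{Var}k_j'\le2$, Lemma 4 gives $\mathcal B(u_2)\le CT/\delta$. Interchanging $x$ and $y$ gives a function $u_1$ with the same bound.

We have $u_2\le u$ on $Q$, with equality wherever $u_y\in\delta\mathbb Z$. At such points of an edge $e$, the restrictions of $u$ and $u_2$ to $e$ have the same derivative. On the smallest interval of $e$ containing all these points, the derivative of $u|_e$ therefore increases by at most $V(u_2,e)$. The same holds for $u_1$ and the points where $u_x\in\delta\mathbb Z$.

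Removing these two intervals from $e$ leaves at most three intervals. On each of them $u_x$ and $u_y$ avoid $\delta\mathbb Z$, so $\nabla u$ changes by at most $\sqrt2\,\delta$. Thus
$$
V(u,e)\le V(u_1,e)+V(u_2,e)+5\delta .
$$
Multiply by $a_e$ and sum. $\Box$

**Proof of (2).** Lemma 2 gives $T\le3N(f)\le3A(f)$. Take $\delta=\sqrt{T/(3A(f))}$ in Lemma 5 and apply Lemma 1, noting that $\operatorname{Lip}f\le\sqrt{TA(f)}$. $\Box$

Suppose now that all edges have length at least $h$, where $h\le1$. Integrating (4) over vertical and horizontal lines gives $\sum a_e|e|\le4T_{\rm line}(f)$. Hence
$$
S\le4T_{\rm line}(f)/h,\qquad\text{and by (2),}\qquad N(f)\le Ch^{-1/2}T_{\rm star}(f). \tag{7}
$$

**Lemma 6.** *If the edges have length at least $h$, where $h\le 1$, and have at most three directions, then $\mathcal B(u)\le Ch^{-2/3}T_{\rm line}(f)$ for all $u\in\mathcal U$.*

**Proof.** By rotation, it suffices to estimate the contribution of vertical edges. By approximation we may assume $D^2u>0$.

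The minimizer $Y(x,t)$ in (6) is then Lipschitz, and $K_t=-Y$, $K_x=u_x(x,Y)$. For $-J\le j<J$ consider the $C^1$ functions
$$
y_j(x)=\frac{k_j(x)-k_{j+1}(x)}\delta=\frac1\delta\int_{j\delta}^{(j+1)\delta}Y(x,t)\,dt .
$$
They satisfy $\operatorname{Var}y_j'\le4/\delta$. Where $|Y|<2$ we have $u_y(x,Y)=t$ and $Y_x=-u_{xy}/u_{yy}$. Elsewhere $Y_x=0$ almost everywhere. By Jensen's inequality and the substitution $t=u_y$,
$$
\sum_j\delta\int_{-2}^2(y_j')^2dx\le\int_Q\frac{u_{xy}^2}{u_{yy}}\le\int_Qu_{xx}\le8 . \tag{8}
$$

The range of $u_y$ on a vertical edge $e$ contains at least $V(u,e)/\delta-2$ of the intervals $[j\delta,(j+1)\delta]$. For each such $j$, the graph of $y_j$ meets $e$. Let $S_j$ be the sum of $a_e$ over the vertical edges met by this graph. The contribution to be estimated is at most $2\delta S+\delta\sum_jS_j$.

Fix $j$. Starting from $-1$, choose consecutive intervals $I$ satisfying
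$$
|I|\,\big(|I|+\operatorname{Var}_Iy_j'\big)=h
$$
until $[-1,1]$ is covered. They have length at most $1$, so they lie in $[-2,2]$. Moreover $\sum_I|I|^{-1}\le8/(\delta h)$.

Let $l_I$ be the affine function agreeing with $y_j$ at the ends of $I$. Then $|y_j-l_I|\le h$ on $I$. Every vertical edge met by the graph over $I$ is crossed by the lines $y=l_I(x)+s$, $|s|\le2h$, for a set of $s$ of measure at least $h$. By (4), the total weight of these edges is at most $4T_{\rm line}(f)\sqrt{1+(l_I')^2}$. The Cauchy–Schwarz inequality gives
$$
S_j\le4T_{\rm line}(f)\Big(4+\int_{-2}^2(y_j')^2dx\Big)^{1/2}\Big(\frac8{\delta h}\Big)^{1/2}.
$$
Using (7), (8) and $\sum_j\delta\le2$, we bound the contribution by
$$
CT_{\rm line}(f)\big(\delta/h+(\delta h)^{-1/2}\big).
$$
Take $\delta=h^{1/3}$. $\Box$

With $h=1/m$, inequality (7) and Lemmas 1 and 6 prove all the upper estimates of Theorem 2.

## 3. Proof of the lower estimates

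Put $\psi(x,y)=\max(|x|,|y|,|x-y|)$. The *pyramid* with centre $z$ and size $h$ is the function $(h-\psi(\cdot-z))_+$. It has twelve edges, and its support lies in $z+[-h,h]^2$. If $z\in h\mathbb Z^2$, it is affine on the triangles of the regular triangulation with step $h$. It is a difference of two convex $\sqrt2$-Lipschitz functions, because $(h-\psi)_+=\max(h,\psi)-\psi$.

In each example, $f$ is $\kappa$ times a sum of pyramids with disjoint supports. We use three facts.

**(a)** If a curve $r$ meets at most $n$ supports, then $V(f,r)\le6\kappa n\|r\|$. This follows from Lemma 2.

**(b)** Let $0<\theta\le1$. If every naturally parametrized plane curve with $\operatorname{Var}r'\le\theta$ meets at most $n$ supports, then every naturally parametrized plane curve satisfies
$$
V(f,r)\le C\kappa n\theta^{-1}(1+\operatorname{Var}r').
$$
Indeed, cut the curve into at most $1+\theta^{-1}\operatorname{Var}r'$ arcs of the stated kind. Apply (a) to each arc, and add $2\operatorname{Lip}f$ for each cut.

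**(c)** If $f=f_1-f_2$ with $f_1,f_2$ convex, then near each centre $z$ we have $f_2=f_1+\kappa\psi(\cdot-z)+\text{const}$. In particular, $\partial f_2(z)$ contains a closed disc of radius $\kappa/2$.

**Example 1 (sharpness of Theorem 1).** Let $q\ge3$ and $\rho=1/(8q)$. Divide the unit square into $q^2$ equal cells. About the centre $o$ of each cell, inscribe a regular $q$-gon in the circle of radius $\rho$. Place pyramids of very small size $h$ at all vertices of these polygons, and take $\kappa=1/q$. Then $A(f)\le Cq^2$.

*The test constant.* Let $r$ be naturally parametrized with $\operatorname{Var}r'\le1/10$. Then $|r(t)-r(s)|\ge0.9|t-s|$. The discs $o+B_{2\rho}$ are at mutual distance at least $4\rho$. For each disc met by $r$, let $I_o$ be the interval between the first and last visits. Its length is less than $8\rho$, so no other disc is visited during $I_o$. These intervals are therefore disjoint and $4\rho$-separated, and there are at most $Cq$ of them.

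Choose a point of $r$ in each support met during $I_o$, and join these points in order of time. The unit direction of the resulting polygonal line has variation at most $2\operatorname{Var}_{I_o}r'$. A path through three distinct vertices of a regular $q$-gon turns by an angle of at least $2\pi/q$. So for small $h$, each inner vertex contributes at least $1/q$ to that variation. Hence at most $2+2q\operatorname{Var}_{I_o}r'$ supports are met during $I_o$, and at most $Cq$ altogether. By (b), $T_{\rm star}(f)\le C$.

*The convex components.* Let $f=f_1-f_2$, $g=f_2$ and $L=\operatorname{Lip}g$. In one cell, let $z_i$ be the vertices in cyclic order, let $\xi_i$ be the unit direction of $z_{i+1}-z_i$, and let $p_i$ be the centres of the discs in (c). Monotonicity of $\partial g$ gives $(p_{i+1}-p_i)\cdot\xi_i\ge1/q$. For $p\in\partial g(o)$, summation by parts yields
$$
1\le\sum_i(p_i-p)\cdot(\xi_{i-1}-\xi_i)\le2\pi\max_i|p_i-p| .
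$$
So the nonnegative convex function $G(z)=g(z)-g(o)-p\cdot(z-o)$ is at least $\rho/(2\pi)$ somewhere in $o+B_{2\rho}$.

This disc lies in the convex hull of the four points $o\pm(4\rho,0)$, $o\pm(0,4\rho)$. The sum of the values of $G$ at these points is therefore at least $\rho/(2\pi)$. It equals the sum of the horizontal and vertical second differences of $g$ at $o$ with step $4\rho$.

By convexity, the horizontal second differences in one row of cells add up to at most $8\rho L$. The same holds for the vertical ones in a column. Thus $q^2\rho/(2\pi)\le16q\rho L$, that is, $L\ge q/(32\pi)$.

Rescale the example into a square contained in $D$, take $q=3\lceil\sqrt{a/t}\,\rceil$, and multiply $f$ by $ct$ with a sufficiently small $c$. This completes the proof of Theorem 1. $\Box$

In the next two examples we rescale the square to $[0,m]^2$ and use pyramids of size $1$ with integer centres. We index objects by words $d=(d_0,\dots,d_{J-1})$ with digits in $\{0,\dots,k-1\}$. The *level* of a pair of distinct words is the largest index at which they differ.

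**Example 2 (star-shaped curves).** Let $J,k\ge2$, $R=100Jk$ and $v_j=R^{j+1}(J,j)$ for $0\le j<J$. Place pyramids at the $k^J$ points $(2,2)+\sum d_jv_j$, and take $\kappa=1$. They fit in the square if $R^{J+1}\le m$.

Take points in two supports whose words have level $j$. Their difference is a nonzero integer multiple of $v_j$ plus a vector of length at most $3kJR^j\le0.03|v_j|/J$. The line through them thus makes an angle of at most $0.04/J$ with $v_j$. Distinct vectors $v_j$ make angles of at least $1/(2J)$. So two such lines of different levels make an angle greater than $0.4/J$.

On a naturally parametrized curve with $\operatorname{Var}r'\le1/(10J)$, any two chords make an angle less than $0.3/J$. Hence all pairs of supports met by the curve have the same level $j$. Their digits $d_j$ are then distinct, so there are at most $k$ of them. By (b), $T_{\rm star}(f)\le CJk$, and the same bound holds for the class of all curves.

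The discs in (c) have disjoint interiors, by monotonicity of $\partial f_2$. They lie in the disc of radius $\operatorname{Lip}f_2$. Comparing areas gives $N(f)\ge\frac12k^{J/2}$. Thus
$$
N(f)/T_{\rm star}(f)\ge c\,k^{J/2}/(Jk). \tag{9}
$$
For $J=\lfloor\sqrt{\log m}\rfloor$ and $k=\lfloor m^{1/(J+1)}/(100J)\rfloor$, the right side is $m^{1/2-o(1)}$.

**Example 3 (convex curves and lines).** For large $m$, let $J$ be the largest integer with $2^{3J^2+8J}\le m^2$. Put
$$
k=2^J,\qquad P=k^J,\qquad p=\Big\lfloor\frac m{16\cdot4^JP}\Big\rfloor,\qquad
X_j=8(64k)^j,\qquad Y_j=16p(4k)^j,
$$
and $W=X_J$, $n=\lfloor m/W\rfloor$. Then $k\ge32$, $Jk=m^{o(1)}$ and $P=m^{2/3-o(1)}$. Also
$$
1\le n\le p,\qquad pn\ge\frac{m^2}{512\cdot256^JP^2}\ge\frac P{512}. \tag{10}
$$

For each word $d$, put $x_d=2+\sum d_jX_j$ and $y_d=2+\sum d_jY_j$. Place a column of pyramids at $(x_d,y_d+3i)$, $0\le i<p$. The column lies in the *box*
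$$
[x_d-1,x_d+1]\times[y_d-1,y_d+3p].
$$
These $P$ boxes lie in the strip $(0,W)\times(0,m)$. Repeat the pattern in $n$ adjacent strips, and take $\kappa=1/p$.

Take points in two boxes of one strip whose words have level $j$, and whose $j$-th digits differ by $d_*\ge1$. The lower digits and the sizes of the boxes contribute at most $X_j/2$ and $Y_j/2$ to the coordinate differences. Hence $\Delta x/(d_*X_j)$ and $\Delta y/(d_*Y_j)$ lie in $[\frac12,\frac32]$. In particular, the boxes have disjoint ranges of $y$, ordered lexicographically from the highest digit, and
$$
\frac{\sigma_j}3\le\frac{\Delta x}{\Delta y}\le3\sigma_j,\qquad \sigma_j=\frac{16^j}{2p}. \tag{11}
$$
These ranges of slopes are disjoint for different $j$.

*The test constant.* A convex or concave graph $x=\chi(y)$ meets at most $Jk$ boxes of one strip. To see this, choose a point of the graph in each box met and order the points by height. The slopes of consecutive chords are monotone, so by (11) their levels are monotone. A run of steps of level $j$ increases $d_j$ at each step, so it has at most $k-1$ steps.

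A closed convex curve consists of two such graphs and at most two horizontal segments. A horizontal segment meets at most $n$ supports. Split each graph into $O(\log m)$ monotone arcs of the following types.

- If $|\chi'|\le1/n$, the arc meets at most four strips, hence at most $4Jkp$ supports.
- If $s\le|\chi'|\le2s$ with $1/n\le s\le1$, it meets at most $6sn$ strips and at most $3/s$ supports in each box. This gives at most $18Jkn$ supports.
- If $|\chi'|\ge1$, it meets at most three supports in each box, hence at most $3Jkn$ in all.

Since $n\le p$, fact (a) gives $T_{\rm conv}(f)\le CJk\log m=m^{o(1)}$.

*The convex components.* Let $f=f_1-f_2$ and $L=\operatorname{Lip}f_2$. By (c), the derivative of $f_2$ along the vertical axis of each box has variation at least $2$. Extend $f_2$ to a convex $L$-Lipschitz function on the plane and mollify it slightly. This gives a smooth convex $L$-Lipschitz function $g$ for which all these variations are at least $1$.

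Let $\varphi(y)=x_d$ on each interval $[y_d-1,y_d+3p]$, and let $\varphi$ be affine in the gaps. There are at most $Pk^{-j}$ gaps of level $j$. By (11),
$$
\operatorname{Var}\varphi'\le\sum_j6\sigma_jPk^{-j}\le6P/p .
$$
Let $\gamma(y)=(\chi(y),y)$, where $\chi$ is piecewise affine with break points $t_i$ and is constant near both ends. Differentiating $g\circ\gamma$ twice gives
$$
\int\gamma'^TD^2g(\gamma)\,\gamma'\,dy\le2L-\sum_ig_x(\gamma(t_i))\,\Delta\chi'(t_i).
$$
Apply this, for $0\le l<n$, to $\chi=lW+\varphi$ and to its mirror image $\chi=(l+1)W-\varphi$ in the same strip. The first integral is at least $P$ and the second is nonnegative. Adding the inequalities, and using that $g_x$ is nondecreasing in $x$, we obtain
$$
P\le4L+\sum_i|\Delta\varphi'(t_i)|\,\big(g_x((l+1)W,t_i)-g_x(lW,t_i)\big).
$$
The sum over $l$ telescopes and gives $Pn\le4Ln+12LP/p$. By (10), $L\ge cP$.

Thus $\Gamma_{\rm conv}(m)\ge m^{2/3-o(1)}$. The same bound follows for $\Gamma_{\rm line}$, since $T_{\rm line}\le CT_{\rm conv}$. Theorem 2 is proved. $\Box$

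**Remark 2.** Example 1 also shows that (1), imposed on whole curves, does not imply the DC property. Place the examples with $q=4^i$ in disjoint squares inside a compact subset of $D$, multiply them by $2^{-i}$, and add. The sum has finite $T_{\rm star}$. Its convex components would be Lipschitz on that compact set, whereas the $i$-th square forces a Lipschitz constant of at least $2^i/(32\pi)$.

## 4. Geometric interpretation of Theorem 1

Following [6], lift a naturally parametrized curve $r$ to the curve $(r,f\circ r)$ on the graph of $f$. The *turn* $O_r$ of the lift is the variation of its unit tangent. For an edge $e$, let $\alpha_e$ be the angle between the upward normals of the two adjacent faces of the graph.

**Theorem 3.** *Let $f$ be polyhedral on $D$ with $\operatorname{Lip}f\le1$, and let $t\ge1$. Suppose that $O_r\le t(1+\operatorname{Var}r')$ for every naturally parametrized curve $r$ in $D$ bounding a star-shaped domain. Then $f$ is a difference of convex functions with Lipschitz constants at most*
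$$
C\sqrt{t\,\Big(1+\sum_e\alpha_e\Big)} .
$$

**Proof.** Put $\Phi=f\circ r$. The vertical component of the unit tangent is $\Phi'/\sqrt{1+\Phi'^2}$. On $[-1,1]$, the function $s/\sqrt{1+s^2}$ has derivative at least $2^{-3/2}$. So $V(f,r)\le2^{3/2}O_r$, and $T_{\rm star}(f)\le4t$.

The map from the upward unit normal to the gradient increases lengths by a factor of at most $1+|\nabla f|^2\le2$. Hence $a_e\le2\alpha_e$. Now apply (2). $\Box$

Aleksandrov's method gives a bound linear in the sum of the dihedral angles. For fixed $t$, the condition on turns replaces this sum by its square root. No smaller order is possible for all fixed $t$: the functions of Example 1 satisfy the hypotheses with a single $t$, because $O_r\le\operatorname{Var}r'+V(f,r)$, and they have $\sum\alpha_e\le\sum a_e\le Cq^2$.

Theorem 1 has two further consequences.

**Corollary 1.** *A polyhedral function on $D$ with $E\ge1$ edges satisfies $N(f)\le C\sqrt E\,T_{\rm star}(f)$. For infinitely many $E$, the ratio $N(f)/T_{\rm star}(f)$ can be at least $c\sqrt E/\log E$.*

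Indeed, $A(f)\le(1+2E)\operatorname{Lip}f$. The second assertion is (9) with $k=2$ and $E=12\cdot2^J$.

**Corollary 2.** *Let $f=\sum_if^{(i)}$ be a pointwise convergent series of polyhedral functions on $D$. If $\sum_i\sqrt{T_{\rm star}(f^{(i)})A(f^{(i)})}<\infty$, then $f$ is a difference of Lipschitz convex functions.*

To see this, decompose each term by (2), subtract from the components their values at a fixed point of $D$, and sum.
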